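# Online EM Algorithm for Singular Latent Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weak convergence theorem of Cappé and Moulines (2009) for the online EM algorithm needs the Hessian of the Kullback-Leibler divergence to be invertible at the limit. This excludes over-fitted mixtures and other singular models. We extend the theorem to minima that may be degenerate and non-isolated, provided that the divergence is smooth and locally comparable to an analytic function. For step sizes $\gamma_n\propto n^{-\alpha}$ with $\alpha$ below a threshold that always exceeds $1/2$, the Gaussian limit holds, after a suitable centring, whenever the Lyapunov equation defining its covariance has a solution. This is automatic in well-specified models, where the divergence divided by $\gamma_n$ converges to a weighted sum of $\chi^2$ variables. We also obtain almost sure rates under arbitrary misspecification. Over-fitted Gaussian mixtures serve as an illustration.

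## 1 Introduction

The online EM algorithm of Cappé and Moulines (2009) adapts the EM algorithm (Dempster et al., 1977) to data streams. It updates a running average of conditional sufficient statistics and applies the ordinary M-step to this average. Its authors showed that, under stability conditions, the estimates approach the stationary set of the Kullback-Leibler divergence. They also showed that the error at a local minimum, divided by the square root of the step size, is asymptotically Gaussian. Later work has supplied truncated and mini-batch versions (Nguyen et al., 2020) and non-asymptotic bounds on the mean field (Karimi et al., 2019).

The proof of the Gaussian limit takes the Hessian at the minimum to be positive definite, which often fails for latent data models (Watanabe, 2009). When a mixture has one component too many, the minimisers form a continuum, and the divergence is flatter than quadratic even in some directions transverse to it. To our knowledge, the existing limit theorems for stochastic approximation do not cover this situation.

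Our main result, Theorem 8, removes the invertibility condition. It writes the estimate as $\vartheta_n+\sqrt{\gamma_n}Z_n$. The excess divergence at $\vartheta_n$ is $o(\gamma_n)$, and $Z_n$ is asymptotically Gaussian, with a covariance that solves the same Lyapunov equation as in the regular case. For a positive definite Hessian, this is the conclusion of Cappé and Moulines. In a well-specified singular model, the fitted distribution obeys the same limit formulas as in a regular one, although the parameter may converge much more slowly. The main tool is an energy inequality for perturbed gradient flows that is uniform over all polynomials of a given degree.

Section 2 sets out the framework and earlier results. Section 3 states the almost sure rates and then the limit law, and Section 4 treats Gaussian mixtures. Proofs are collected in Appendix A.

## 2 Framework

### 2.1 Online EM Basics

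The observations $Y_1,Y_2,\dots$ are independent with density $\pi$. Under the model, $Y$ is a function of a complete datum $X$ with density $f(x;\theta)$, where $\theta\in\Theta\subset\mathbb R^{d_\theta}$, and $Y$ has density $g(y;\theta)$. We set $K(\theta)=\mathbb E_\pi\log\{\pi(Y)/g(Y;\theta)\}$. The first assumption is that of Cappé and Moulines.

**Assumption 1.**

(a) $f(x;\theta)=f_0(x)\exp\ell(S(x);\theta)$, where $\ell(s;\theta)=\langle s,\phi(\theta)\rangle-\psi(\theta)$.

(b) $\bar s(y;\theta)=\mathbb E_\theta[S(X)\mid Y=y]$ exists for all $y$ and $\theta$.

(c) Some open convex set $\mathcal S\subset\mathbb R^d$ is preserved by all the maps $s\mapsto(1-\gamma)s+\gamma\bar s(y;\theta)$ with $0\le\gamma<1$. For $s\in\mathcal S$, the function $\ell(s;\cdot)$ has a unique maximiser $\bar\theta(s)$.

Starting from $\hat s_0\in\mathcal S$, the algorithm is
$$\hat s_{n+1}=\hat s_n+\gamma_{n+1}\{\bar s(Y_{n+1};\hat\theta_n)-\hat s_n\},\qquad \hat\theta_n=\bar\theta(\hat s_n).$$
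Throughout, $\gamma_n=\gamma_0n^{-\alpha}$ with $0<\gamma_0<1$ and $1/2<\alpha<1$, and $t_n=\gamma_1+\dots+\gamma_n$. Let $m(\theta)$ and $\Xi(\theta)$ be the mean and covariance of $\bar s(Y;\theta)$ under $\pi$, and let $h(s)=m(\bar\theta(s))-s$. Then
$$\hat s_{n+1}=\hat s_n+\gamma_{n+1}\{h(\hat s_n)+\xi_{n+1}\},\qquad \xi_{n+1}=\bar s(Y_{n+1};\hat\theta_n)-m(\hat\theta_n).\tag{1}$$
We write $D$ for Jacobian matrices.

**Assumption 2.**

(a) $\Theta$ is open, $\phi$, $\psi$ and $m$ are $C^\infty$, $D\phi$ has rank $d_\theta$, and $\bar\theta$ is $C^1$.

(b) $K$ is finite and Fisher's identity may be integrated: $\nabla K=\nabla\psi-D\phi^Tm$.

(c) $\Xi$ is locally Lipschitz, and $\mathbb E_\pi|\bar s(Y;\theta)|^p$ is locally bounded for some $p>2/\alpha$.

Four moments are always enough for (c). At a stationary point $\theta$, put
$$I_\pi=-\nabla^2_\theta\ell(s;\theta)\big|_{s=m(\theta)},\qquad H=-I_\pi^{-1}\nabla^2K,\qquad \Gamma=I_\pi^{-1}\,\mathbb E_\pi[\nabla\log g\,(\nabla\log g)^T]\,I_\pi^{-1}.$$
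Cappé and Moulines (2009, Section 3.2) consider a local minimum $\theta^\star$ with positive definite Hessian. Their theorem states that, on the event $\hat\theta_n\to\theta^\star$, the sequence $\gamma_n^{-1/2}(\hat\theta_n-\theta^\star)$ converges to $\mathcal N(0,\Sigma)$, where
$$H\Sigma+\Sigma H^T=-\Gamma.\tag{2}$$

### 2.2 Stochastic Gradient Results at Degenerate Minima

The closest earlier results concern stochastic gradient algorithms. Tadić (2015), Qiu et al. (2024) and Weissmann et al. (2024) obtain almost sure rates from the Łojasiewicz inequality $|\nabla K|\ge c(K-K^\star)^{1-1/q}$. Up to a factor $n^\varepsilon$, the best of these bounds on the excess objective is
$$n^{-(2\alpha-1)}+n^{-(1-\alpha)q/(q-2)}.\tag{3}$$
The first term comes from $\sum_{k\ge n}\gamma_k^2$. It always exceeds $\gamma_n$, so (3) does not reach the scale of the limit law.

Limit laws are available for particular geometries. Dereich and Kassing (2023) prove a central limit theorem for averaged iterates near a manifold of optima whose Hessian is invertible in the normal directions. Zhang et al. (2026) study constant step sizes at a flat minimum where the drift is homogeneous to leading order, and obtain a nonlinear diffusion limit.

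### 2.3 Tame Minima

**Definition 3.** A local minimiser $\theta^\star$ of $K$ is *tame* if there are a real-analytic function $R\ge0$ and constants $c,C>0$ such that $cR\le K-K(\theta^\star)\le CR$ near $\theta^\star$.

Every local minimiser of an analytic divergence is tame. So is every minimiser near which
$$K(\theta)-K(\theta^\star)\ge c|\theta-\theta^\star|^q\tag{4}$$
for some $q\ge2$: take for $R$ the Taylor polynomial of $K-K(\theta^\star)$ of degree $\lceil q\rceil$. The case $q=2$ is that of a positive definite Hessian. We do not assume that $K$ itself is analytic, since this already fails for Gaussian mixtures (Section 4).

From now on, $\mathcal Z\subset\mathcal S$ is a compact set of roots of $h$ whose images under $\bar\theta$ are tame local minimisers with a common value $K^\star$. We work on the event
$$\Omega(\mathcal Z)=\{d(\hat s_n,\mathcal Z)\to0\}.$$
Under the consistency theorem of Cappé and Moulines, their event $\{\hat\theta_n\to\theta^\star\}$ corresponds to $\mathcal Z=\{m(\theta^\star)\}$.

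## 3 Convergence Issues

Assumptions 1 and 2 are in force. We write $u_n\preceq v_n$ if, for every $\varepsilon>0$, $u_n\le n^\varepsilon v_n$ for all large $n$.

### 3.1 Consistency and Almost Sure Rates

In a curved family, $K\circ\bar\theta$ does not control all coordinates of $s$. We add a small quadratic term, as is done for damped second-order systems (Haraux and Jendoubi, 1998).

**Proposition 4.** Let $Q\subset\mathcal S$ be a compact neighbourhood of $\mathcal Z$. For small $\lambda>0$, the function
$$V(s)=K(\bar\theta(s))+\tfrac\lambda2|h(s)|^2$$
satisfies $Bh=-\nabla V$, where $B$ is a smooth matrix function with $\langle u,B(s)u\rangle\ge\frac\lambda2|u|^2$ on $Q$.

We fix such a $\lambda$, and shrink $Q$ whenever needed. The next result is deterministic. Its essential feature is that $\delta$ does not depend on the coefficients of $P$.

**Proposition 5.** Given $d$, $d_0$, $\beta\in(0,1)$ and $\mu\in(0,1]$, there is $\delta>0$ with the following property. Let $P$ be a polynomial on $\mathbb R^d$ of degree at most $d_0$. Let $x:[0,T]\to\mathbb R^d$ and $M:[0,T]\to\mathbb R^{2d}$ be Lipschitz paths with
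$$B(x)\dot x+\nabla P(x)=F(x)\dot M\quad\text{a.e.}\tag{5}$$
Suppose that, on the range of $x$, the matrix functions $B$ and $F$ are $\Lambda$-Lipschitz with norms at most $1/\mu$, and that $\langle u,Bu\rangle\ge\mu|u|^2$. Suppose also that, for some $\kappa>0$,
$$|M(t)-M(u)|\le\delta\kappa|t-u|^{(1+\beta)/2}\ \text{ for all }u,t,\qquad \Lambda\big(\kappa T^{(1+\beta)/2}+\operatorname{diam}x([0,T])\big)\le\delta.$$
Then, for all $u<t$,
$$\mathcal E(u,t):=P(x(t))-P(x(u))+\frac{\mu|x(t)-x(u)|^2}{2(t-u)}\le\kappa^2(t-u)^\beta.$$

Applied to Taylor polynomials of $V$, this shows that a smoothed trajectory decreases $V$ up to an error $\preceq\gamma_n$, instead of $\sum_{k\ge n}\gamma_k^2$. The speed of the decrease is governed by the following strengthening of the Łojasiewicz inequality.

**Proposition 6.** For $Q$ small enough, there are $q\ge2$ and $L<\infty$ such that, for all small $\zeta>0$, the set $\{s\in Q:\zeta\le V(s)-K^\star\le2\zeta\}$ carries an $L$-Lipschitz vector field $v$ with
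$$|v|\le L\zeta^{1/q},\qquad\langle v,\nabla V\rangle\ge\zeta.$$
If $\mathcal Z$ is a single point and (4) holds at its image, $q$ may be taken to be the exponent in (4).

We fix such a $q$. It does not depend on the step sizes. Terms containing $q/(q-2)$ are omitted when $q=2$.

**Theorem 7.** Almost surely on $\Omega(\mathcal Z)$, the sequence $\hat\theta_n$ converges to a point $\theta_\infty\in\bar\theta(\mathcal Z)$, and
$$K(\hat\theta_n)-K^\star\preceq n^{-\alpha}+n^{-(1-\alpha)q/(q-2)}.\tag{6}$$

The two terms balance at
$$\alpha_q=\frac q{2q-2}>\frac12.$$
For $q>2$, the best exponent in (6) is therefore $q/(2q-2)$, against $q/(3q-4)$ in (3). Under (4), the choice $\alpha=\alpha_q$ gives $|\hat\theta_n-\theta^\star|\preceq n^{-1/(2q-2)}$. This is the exponent that the classical rate theorem gives for the maximum likelihood estimator under the same growth condition and arbitrary misspecification (van der Vaart, 1998, Theorem 5.52).

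### 3.2 Limit Law

At a local minimum, equation (2) has a solution if and only if
$$\ker\nabla^2K\subset\ker\mathbb E_\pi[\nabla\log g\,(\nabla\log g)^T].\tag{7}$$
For necessity, evaluate the quadratic forms in (2) at $I_\pi u$, with $u\in\ker\nabla^2K$. Conversely, $H$ is diagonalisable with non-positive eigenvalues, and (7) says that the range of $\Gamma$ lies in that of $H$. A solution is then
$$\Sigma(\theta)=\int_0^\infty e^{tH}\Gamma e^{tH^T}dt.$$

Since $\theta_\infty$ may be random, we use stable convergence, written $\Rightarrow$. This is convergence in law jointly with any random variable measurable with respect to the whole data sequence.

**Theorem 8.** Let $1/2<\alpha<\alpha_q$, and let $\Omega'$ be the part of $\Omega(\mathcal Z)$ on which (7) holds at $\theta_\infty$. There is a decomposition
$$\hat\theta_n=\vartheta_n+\sqrt{\gamma_n}\,Z_n$$
such that, on $\Omega'$:

1. almost surely, $\vartheta_n\to\theta_\infty$ and $K(\vartheta_n)-K^\star=o(\gamma_n)$;
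2. $Z_n\Rightarrow Z$, where $Z$ is $\mathcal N(0,\Sigma(\theta_\infty))$ given the data;
3. consequently,
$$\frac{\nabla K(\hat\theta_n)}{\sqrt{\gamma_n}}\Rightarrow\nabla^2K(\theta_\infty)Z,\qquad\frac{K(\hat\theta_n)-K^\star}{\gamma_n}\Rightarrow\frac12Z^T\nabla^2K(\theta_\infty)Z.$$

At a minimum with positive definite Hessian, $\alpha_q=1$, condition (7) is void, and item 1 gives $\vartheta_n-\theta^\star=o(\sqrt{\gamma_n})$. We thus recover the limit stated in Section 2.1. In general, $\vartheta_n$ cannot be replaced by $\theta_\infty$ (Section 4).

For well-specified models, let $I$ and $I_{\rm obs}$ be the complete and observed Fisher information matrices at $\theta_\infty$. The second may be singular.

**Corollary 9.** Suppose that $K^\star=0$, that $\phi$ takes values in the interior of the natural parameter space, and that $1/2<\alpha<\alpha_q$. Then, on $\Omega(\mathcal Z)$,
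$$\gamma_n^{-1}K(\hat\theta_n)\Rightarrow\frac14\sum_{i=1}^{d_\theta}\lambda_iN_i^2,$$
where the $\lambda_i$ are the eigenvalues of $I^{-1}I_{\rm obs}$ and the $N_i$ are standard Gaussian, independent of each other and of the data. If $u$ is bounded and measurable and $\Psi(\theta)=\mathbb E_\theta u(Y)$, then
$$\gamma_n^{-1/2}\{\Psi(\hat\theta_n)-\mathbb E_\pi u(Y)\}\Rightarrow\mathcal N\big(0,\tfrac12\nabla\Psi(\theta_\infty)^TI^{-1}\nabla\Psi(\theta_\infty)\big).$$

In particular, the first term of (6) cannot be improved when $I_{\rm obs}\ne0$.

## 4 Application to Over-fitted Gaussian Mixtures

Consider mixtures of $k$ Gaussian distributions with identity covariance, parameterised by $k-1$ weights and $k$ means. Let $\pi$ be such a mixture with fewer than $k$ components. The complete data form a regular exponential family, and all derivatives of $\bar s(y;\cdot)$ grow at most polynomially in $y$, locally uniformly in $\theta$. Hence Assumptions 1 and 2 hold.

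For mixing distributions with at most $k$ atoms in a fixed ball, Doss et al. (2023) show that the divergence is bounded above and below by constant multiples of the sum of squared differences between the moments of order at most $2k-1$. This sum is a polynomial in $\theta$, so every parameter representing $\pi$ is tame. Corollary 9 therefore applies to any compact set of such parameters with positive weights.

A simple case shows that the restriction on $\alpha$ is needed. Let $g(\cdot;\theta)=\frac12\mathcal N(\theta,1)+\frac12\mathcal N(-\theta,1)$ and $\pi=\mathcal N(0,1)$. Then
$$K(\theta)=\theta^2/2-\mathbb E_\pi\log\cosh(\theta Y)\sim\theta^4/4,$$
so $q=4$ and $\alpha_q=2/3$. The Taylor series of $K$ at zero diverges, because that of $\log\cosh$ has finite radius and Gaussian moments grow factorially.

For $\hat\theta_0>0$, the algorithm reads
$$\hat\theta_{n+1}=\hat\theta_n(1+\gamma_{n+1}U_{n+1}),\qquad U_{n+1}=Y_{n+1}\tanh(\hat\theta_nY_{n+1})/\hat\theta_n-1\in[-1,Y_{n+1}^2].$$
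Gaussian integration by parts shows that $U_{n+1}$ has conditional mean $-c(\hat\theta_n)$, where $c(\theta)=\mathbb E_\pi\tanh^2(\theta Y)\sim\theta^2$. Since $\sum\gamma_n^2<\infty$,
$$\log\hat\theta_{n+1}=\log\hat\theta_n-\gamma_{n+1}c(\hat\theta_n)+\epsilon_{n+1},$$
where $\sum\epsilon_n$ converges almost surely. Thus $\hat\theta_n$ converges, and its limit is zero because $t_n\to\infty$.

The sequence $u_n=\hat\theta_n\exp\sum_{i>n}\epsilon_i$ satisfies $u_{n+1}^{-2}-u_n^{-2}\sim2\gamma_{n+1}$. Hence
$$\hat\theta_n^2\sim\frac1{2t_n},\qquad K(\hat\theta_n)\sim\frac1{16t_n^2}\asymp n^{-2(1-\alpha)}.$$
The second term of (6) is therefore attained. Here $I_{\rm obs}=0$, and the conclusion $K(\hat\theta_n)/\gamma_n\to0$ holds exactly when $\alpha<2/3$. Moreover, $\hat\theta_n/\sqrt{\gamma_n}\to\infty$, so the moving centre in Theorem 8 is necessary.

## 5 Conclusion

The limit law of the online EM algorithm extends to tame singular minima whenever its covariance equation is solvable and the step size decreases slowly enough.

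The result has several limitations. We require more smoothness and slightly more moments than Cappé and Moulines, and we do not treat $\alpha=1$. At non-isolated minima, the proof gives no explicit value of $q$. When (7) fails, we obtain only the rates of Theorem 7. Finally, the efficiency of Polyak-Ruppert averaging does not extend: in the last example, averaged iterates still have divergence of order $n^{-2(1-\alpha)}$, which is much larger than $1/n$.

## A Proofs

We use standard properties of semialgebraic and globally subanalytic sets: closure under first-order definitions, definable choice, $C^1$ cell decomposition (also in families), and Puiseux expansions (van den Dries and Miller, 1996). Two further tools recur.

*Finiteness principle* (Fefferman and Shvartsman, 2018, Theorem 1.1). Attach a non-empty compact convex subset of $\mathbb R^d$ to each point of a metric space. If every set of at most $2^d$ points admits an $L$-Lipschitz selection, then the whole space admits a $C_dL$-Lipschitz selection, where $C_d$ depends only on $d$.

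*A dyadic form of the inequality of Young (1936).* For a path $x$ on an interval $[u,t]$ of length $\tau$, write $\Delta x=x(t)-x(u)$ and
$$[x]^2=\sum_{k\ge1}\sum_{i=1}^{2^k}\big|x(u+i2^{-k}\tau)-x(u+(i-1)2^{-k}\tau)\big|^2.$$
For Lipschitz paths $x$ and $y$,
$$\Big|\int_u^t\langle y,\dot x\rangle-\langle y(u),\Delta x\rangle\Big|\le[y][x].\tag{8}$$
Indeed, halving an interval of a left Riemann sum changes the sum by the product of the increment of $y$ on the left half and that of $x$ on the right half. Sum these changes and apply the Cauchy-Schwarz inequality.

### Proof of Proposition 4

Let $J(s)=-\nabla_\theta^2\ell(s;\bar\theta(s))$, which is positive semi-definite. Differentiating $\nabla_\theta\ell(s;\bar\theta(s))=0$ gives $J\,D\bar\theta=D\phi^T$. By the rank assumption, $J$ is positive definite and $D\bar\theta$ is onto. The implicit function theorem then shows that $\bar\theta$ is smooth. Moreover,
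$$\nabla K(\bar\theta(s))=-J\,D\bar\theta\,h(s),\qquad Dh=Dm\,D\bar\theta-\mathrm{Id}.\tag{9}$$
Thus $Bh=-\nabla V$ with $B=D\bar\theta^TJD\bar\theta+\lambda(\mathrm{Id}-D\bar\theta^TDm^T)$. On $Q$,
$$\langle u,Bu\rangle\ge c|D\bar\theta u|^2+\lambda|u|^2-\lambda C|D\bar\theta u||u|\ge\tfrac\lambda2|u|^2$$
as soon as $\lambda C^2\le2c$. ∎

The proof of Proposition 5 tests (5) against Lipschitz vector fields. Such fields are central to the theory of Lipschitz stratifications (Parusiński, 1994), which Chzhen and Schechtman (2026) apply to subgradient methods. The idea of proving descent stratum by stratum appears in Davis et al. (2020). We need fields that also control the derivatives of a sequence of polynomials with unbounded coefficients.

**Lemma 10.** Let $P_j$ be polynomials on $\mathbb R^d$ of bounded degree. After passing to a subsequence, there is a finite partition of $\mathbb R^{d+1}$ into semialgebraic $C^1$ cells with the following property. Let $z$ belong to a cell $\mathcal C$, let $\omega\in T_z\mathcal C$, and let $\eta>0$. There are $r,L>0$ such that, for all large $j$, the set
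$$U_j(z,r)=\{y:|(y,P_j(y))-z|\le r\}$$
carries an $L$-Lipschitz field $v$ with $|(v,\langle v,\nabla P_j\rangle)-\omega|\le\eta$.

*Proof.* Call $(z,\omega,r,L,\eta)$ *$j$-good* if, for any $y_1,\dots,y_{2^d}\in U_j(z,r)$, there are vectors $v_i$ with
$$|(v_i,\langle v_i,\nabla P_j(y_i)\rangle)-\omega|\le\eta,\qquad|v_i-v_k|\le L|y_i-y_k|.\tag{10}$$
By the finiteness principle, it suffices to obtain goodness for all large $j$.

*Step 1: a semialgebraic limit.* This step is an elementary case of the theorem of Marker and Steinhorn (1994). By quantifier elimination, $j$-goodness is a fixed Boolean combination of sign conditions on polynomials in $(z,\omega,r,L,\eta)$. These polynomials have bounded degree and coefficients depending on $j$. Regard each as a linear form in the vector of monomials.

A sequence of linear forms has a subsequence that either vanishes or converges after normalisation to a non-zero form. In the second case, the limit determines the eventual sign outside its kernel. Repeat the argument on that kernel. After finitely many extractions, every sign is eventually constant and depends semialgebraically on the point.

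Thus every tuple is eventually good or eventually not good, and the eventually good tuples form a semialgebraic set. Let $\mathcal T_z$ consist of the $\omega$ such that, for every $\eta>0$, the tuple is eventually good for some $r,L>0$. By adding and scaling solutions of (10), we see that $\mathcal T_z$ is a linear space. The set $\{(z,\omega):\omega\in\mathcal T_z\}$ is semialgebraic.

*Step 2: along a semialgebraic $C^1$ curve, $\dot z(t)\in\mathcal T_{z(t)}$ for all but finitely many $t$.* Suppose not. The exceptional set then contains an interval, and it is a countable union of semialgebraic sets indexed by rational $\eta$. Hence there are $\eta>0$ and a compact interval $I$ of positive length such that $(z(t),\dot z(t),r,L,\eta)$ is eventually not good for all $t\in I$ and all $r,L$.

Fix $r$ and $L$, and let $E_j\subset I$ be the set where this tuple is not $j$-good. By dominated convergence, its measure satisfies $|E_j|\to|I|$.

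Choose points $y_i(t)$, $t\in E_j$, for which (10) has no solution. Make this choice semialgebraically in $t$, $r$, $L$ and the coefficients of $P_j$. Consider the coordinates $u(t)$ of the vectors
$$(y_i,P_j(y_i))-z\qquad\text{and}\qquad y_i-y_k.$$
There is an integer $N$, independent of $j,r,L$, such that $E_j$ is, up to a finite set, a union of at most $N$ intervals with the following properties. On each interval, each $u$ is $C^1$, monotone and of constant sign (possibly zero), and satisfies a non-trivial polynomial equation $\sum_kp_k(t)u^k=0$ of degree at most $N$.

Coordinates of the first kind are bounded by $r$, so $\int|\dot u|\le2Nr$. Hence $v_i=\dot y_i(t)$ satisfies the first condition of (10) outside a set of measure $Cr/\eta$.

Now consider a non-zero coordinate of the second kind on one interval, and let $\nu>0$. By the Remez inequality, $|p_k(t)|\ge c_\nu\sup_I|p_k|$ for all $k$, outside a set of measure $\nu$. The two largest terms of the equation have comparable moduli. So, outside that set, $\log|u(t)|$ lies within $C_\nu$ of one of the numbers
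$$\frac{\log\sup_I|p_k|-\log\sup_I|p_l|}{l-k},\qquad k\ne l,\quad p_k,p_l\not\equiv0.$$
Since $\log|u|$ is monotone, the integral of $|\dot u/u|$ outside that set is at most $C'_\nu$. Therefore $|\dot u|\le L|u|$ outside a set of measure $\nu+C'_\nu/L$.

Since (10) has no solution at any point of $E_j$, we conclude that
$$|E_j|\le C(r/\eta+\nu+C'_\nu/L).$$
Choosing $r$ and $\nu$ small and then $L$ large contradicts $|E_j|\to|I|$.

*Step 3: the partition.* On a $k$-dimensional cell $\mathcal C$, apply Step 2 to the coordinate lines of a semialgebraic chart. By Fubini's theorem and the linearity of $\mathcal T_z$, the semialgebraic set where $T_z\mathcal C\not\subset\mathcal T_z$ has dimension less than $k$. Decompose $\mathcal C$ into cells compatible with this set. The $k$-dimensional cells have the required property, and the others are treated by induction on dimension. Start from $\mathcal C=\mathbb R^{d+1}$. ∎

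### Proof of Proposition 5

Suppose that there are counterexamples with $\delta=\delta_j\to0$.

*Step 1: rescaling.* In each counterexample, $\mathcal E(u,t)/(t-u)^\beta$ is continuous and tends to zero as $t-u\to0$. Take a shortest interval $[u,t]$ on which this ratio equals $\kappa^2$. On all its subintervals, the ratio is at most $\kappa^2$. Put
$$\tau=t-u,\qquad A=\max\{\kappa^2\tau^\beta,\ P(x(u))-P(x(t))\},\qquad\rho=\sqrt{A\tau}.$$
If the first term attains the maximum, then $\rho=\kappa\tau^{(1+\beta)/2}$. Otherwise, $\mathcal E(u,t)\ge0$ gives $\rho\le|\Delta x|$. In both cases, $\Lambda\rho\le\delta_j$.

Move the origin to $(u,x(u),P(x(u)))$. Divide time by $\tau$, the paths $x$ and $M$ by $\rho$, and the values of $P$ by $A$. This preserves (5). We obtain paths $x_j$ and $w_j=P_j(x_j)$ on $[0,1]$ that vanish at zero. The functions $B_j,F_j$ are $\delta_j$-Lipschitz, and $M_j$ has Hölder constant at most $\delta_j$. On each subinterval, whose length we now denote by $\tau$,
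$$\Delta w_j+\frac{\mu|\Delta x_j|^2}{2\tau}\le\tau^\beta.\tag{11}$$
In addition,
$$\epsilon_j:=w_j(1)+\tfrac\mu2|x_j(1)|^2\ge0,\qquad\max\{\epsilon_j,-w_j(1)\}=1.\tag{12}$$
These relations give $-2\le w_j\le1$ and $|\Delta x_j|^2\le8\tau/\mu$. When (11) is summed over a dyadic partition, the increments of $w_j$ telescope. Since $\beta>0$, we obtain
$$[x_j]^2\le C\tau(\tau^\beta+|\Delta w_j|),\qquad[M_j]\le C\delta_j.\tag{13}$$

Pass to the subsequence of Lemma 10. Let $z(t)=(x(t),w(t))$ and $B$ be the limits of $(x_j(t),w_j(t))$ and $B_j(0)$ along a fixed free ultrafilter. Relations (11) and (12) hold in the limit.

*Step 2: testing the equation.* Let $z_0$ belong to a cell $\mathcal C$. Consider a sequence of intervals whose lengths tend to zero and such that $z$ tends to $z_0$ at both endpoints. We claim that, for every $(\omega',\omega'')\in T_{z_0}\mathcal C\subset\mathbb R^d\times\mathbb R$,
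$$\langle\omega',B\Delta x\rangle+\omega''\tau=o(\tau+|\Delta x|).\tag{14}$$

Fix $\eta>0$ and take $r$, $L$ and the fields $v_j$ from Lemma 10. On $[u,t]$, (11) confines $w_j$ between $w_j(t)-\tau^\beta$ and $w_j(u)+\tau^\beta$. So, for each interval far enough along the sequence, $x_j$ stays in $U_j(z_0,r)$ for a set of indices $j$ belonging to the ultrafilter.

Take the scalar product of (5) with $v_j(x_j)$ and integrate. Apply (8) to the paths $(B_j^Tv_j)(x_j)$ and $(F_j^Tv_j)(x_j)$, and use (13). The term containing $M_j$ vanishes in the limit, which leaves
$$|\langle\omega',B\Delta x\rangle+\omega''\tau|\le\eta(\tau+|\Delta x|/\mu)+C_\eta\tau(\tau^\beta+|\Delta w|).$$
Since $\eta$ is arbitrary, (14) follows.

*Step 3: endpoints in the same cell.* Suppose in addition that the values of $z$ at both endpoints lie in $\mathcal C$. Recall that $\mathcal C$ is a graph or a band over a $C^1$ cell of $\mathbb R^d$.

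Any limit $\omega'$ of $\Delta x/|\Delta x|$ is tangent to this base cell, so it lifts to $T_{z_0}\mathcal C$. If $|\Delta x|/\tau$ were unbounded, (14) would give $\langle\omega',B\omega'\rangle=0$ for such a unit vector, which is impossible. Along a subsequence, therefore, $\Delta x/\tau\to x^\circ$, and
$$\langle\omega',Bx^\circ\rangle+\omega''=0\quad\text{for all }(\omega',\omega'')\in T_{z_0}\mathcal C.$$
In particular, $(0,1)$ is not tangent, so $\mathcal C$ is a graph. It follows that $\Delta z/\tau$ converges to a tangent vector $(x^\circ,w^\circ)$. Testing with this vector gives
$$w^\circ=-\langle x^\circ,Bx^\circ\rangle\le-\mu|x^\circ|^2.\tag{15}$$

*Step 4: monotonicity.* Fix $b\in\mathbb R^d$ and $c>|b|^2/(4\mu)$, and let $G(t)=w(t)+\langle b,x(t)\rangle-ct$. We show that $G(1)\le G(0)=0$.

Otherwise, for $0<\zeta<G(1)$, let $u_\zeta=\inf\{t:G(t)\ge\zeta\}$. The one-sided bound $\Delta G\le\tau^\beta+C\sqrt\tau$ implies $G(u_\zeta)=\zeta$. Hence $u_\zeta$ is strictly increasing in $\zeta$.

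Some cell contains $z(u_\zeta)$ for uncountably many $\zeta$. Among the corresponding points $(u_\zeta,z(u_\zeta))$, one is a limit of others. This gives a sequence of intervals as in Step 3, on each of which $\Delta G>0$. But by (15), along a subsequence,
$$\Delta G/\tau\to w^\circ+\langle b,x^\circ\rangle-c\le|b|^2/(4\mu)-c<0,$$
which is a contradiction.

Now take $b=2\mu x(1)$ and let $c$ decrease to $|b|^2/(4\mu)$. We obtain $w(1)+\mu|x(1)|^2\le0$. The first part of (12) then forces $x(1)=0$ and $w(1)=0$, which contradicts the second part. ∎

### Proof of Proposition 6

The argument adapts the curve argument of Kurdyka (1998) to tuples of points. It suffices to construct the fields near each $s^\star\in\mathcal Z$, in any smooth coordinates. A fixed finite partition of unity then joins them, with $q$ the largest of the local exponents.

*Step 1: coordinates.* Let $\Pi$ be a linear projection onto $\ker D\bar\theta(s^\star)$. By (9), $Dh=-\mathrm{Id}$ on this kernel. So $s\mapsto(\theta,z)=(\bar\theta(s),\Pi h(s))$ is a local diffeomorphism, and $|h|\asymp|\nabla K(\theta)|+|z|$.

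Near a local minimum of a smooth function, $|\nabla K|^2\le C(K-K^\star)$. Hence, in these coordinates, $W=V-K^\star$ is comparable to the analytic function $R(\theta)+|z|^2$, which we again call $R$. If $R$ vanishes identically, there is nothing to prove.

*Step 2: resolution.* By resolution of singularities (Bierstone and Milman, 1988, Corollary 4.9), a small closed ball $U$ is covered by the images of finitely many closed cubes under analytic maps $\sigma_k$, such that each $R\circ\sigma_k$ is a monomial times a non-vanishing analytic function.

The smooth function $W\circ\sigma_k$ is bounded by a multiple of this monomial. By Taylor's formula it is divisible by the monomial, so $(W/R)\circ\sigma_k$ extends smoothly to the cube.

For $y\in U$, choose subanalytically $k(y)$ and $u(y)$ with $\sigma_{k(y)}(u(y))=y$, and set $N(y)=D\sigma_{k(y)}(u(y))$. Where $R(y)>0$,
$$|N(y)\omega|+|\langle N(y)\omega,\nabla(W/R)(y)\rangle|\le C|\omega|.\tag{16}$$

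*Step 3: finite selections.* Fix $C_0$ such that $U_\zeta=\{y\in U:\zeta/C_0\le R(y)\le C_0\zeta\}$ contains $U\cap\{\zeta\le W\le2\zeta\}$. Define the cost of $y_1,\dots,y_{2^d}\in U_\zeta$ as the infimum of $\max_i|\omega_i|$ over the choices for which $v_i=N(y_i)\omega_i$ satisfies
$$\langle v_i,\nabla R(y_i)\rangle\ge R(y_i)/2,\qquad|v_i-v_k|\le L|y_i-y_k|.\tag{17}$$
The cost is infinite if there is no such choice. Let $\Phi(L,\zeta)$ be the supremum of the costs, truncated at one, and zero if $U_\zeta$ is empty. This function is globally subanalytic.

Suppose that $\lim_{\zeta\to0}\Phi(L,\zeta)>0$ for every $L$. Choose subanalytically, for small $\zeta$, tuples $y_i(L,\zeta)$ whose cost exceeds half this limit. For fixed $L$, the indices $k(y_i)$ are eventually constant. Put $\omega_i=\zeta\,\partial_\zeta u(y_i)$, so that $v_i=\zeta\,\partial_\zeta y_i$. Puiseux expansions give the following as $\zeta\to0$.

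- We have $\omega_i\to0$, because $u(y_i)$ is bounded.
- We have $\langle v_i,\nabla R(y_i)\rangle/R(y_i)\to1$, because $R(y_i)\asymp\zeta$.
- Unless $y_i=y_k$ for all small $\zeta$, the ratio $|v_i-v_k|/|y_i-y_k|$ tends to the leading exponent of $y_i-y_k$.

The last limit is a globally subanalytic function of $L$ with rational values, so it takes finitely many values. When $L$ exceeds all of them, (17) holds for small $\zeta$ with a cost tending to zero. This is a contradiction.

Thus $\Phi(L,\zeta)\to0$ for some $L$. A Puiseux expansion gives $q\ge2$ such that $\Phi(L,\zeta)<\zeta^{1/q}$ for small $\zeta$.

*Step 4: the field.* Apply the finiteness principle on $U_\zeta$ to the compact convex sets
$$\{N(y)\omega:\ |\omega|\le\zeta^{1/q},\ \langle N(y)\omega,\nabla R(y)\rangle\ge R(y)/2\}.$$
By (16), the resulting Lipschitz field satisfies $|v|\le C\zeta^{1/q}$ and $\langle v,\nabla W\rangle\ge W/2-C\zeta^{1+1/q}$. For small $\zeta$, the field $4v$ is as required.

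*Step 5: isolated minima.* Under (4), Step 1 gives $W(s)\ge c|s-s^\star|^q$, with $q$ the exponent in (4). So $\{W\le2\zeta\}$ has diameter at most $C\zeta^{1/q}$.

Let $v$ be the field already constructed and let $s_0$ be a point of its domain. Let $s_1$ minimise $\langle v(s_0),\cdot\rangle$ over $\{W\le\zeta\}$. Then $W(s_1)=\zeta$, and $-v(s_1)$ points into this set, so $\langle v(s_0),v(s_1)\rangle\le0$. Hence
$$|v(s_0)|\le|v(s_0)-v(s_1)|\le CL\zeta^{1/q}.\qquad∎$$

We turn to the algorithm. Replace $\xi_i$ by $\xi_i\mathbb 1\{\hat s_{i-1}\in Q\}$, with conditional covariance $\Xi_i$. These martingale differences have bounded conditional $p$-th moments, and (1) still holds for large $n$ on $\Omega(\mathcal Z)$.

Put $I_n=[t_n,t_{2n}]$, whose length is $T_n\asymp n^{1-\alpha}$, and $U_{k,l}=\sum_{i=k+1}^l\gamma_i\xi_i$. Bounds written with $\preceq$ are uniform over $I_n$ and its subintervals. We say that a sequence $(\xi_i)$ *has level $a$* if
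$$|U_{k,l}|\preceq n^{-a/2}(1+t_l-t_k)^{1/2},\qquad n\le k<l\le2n.$$

**Lemma 11.** Let $0\le b\le\alpha/2-1/p$ and $C_0>0$. Almost surely,
$$|\langle u,U_{k,l}\rangle|\preceq n^{-\alpha/2-b}(1+t_l-t_k)^{1/2},$$
uniformly over $n\le k<l\le2n$ and over unit vectors $u$ with $\max_{n<i\le2n}u^T\Xi_iu\le C_0n^{-2b}$. In particular, $(\xi_i)$ has level $\alpha$.

*Proof.* Fix a small $\varepsilon>0$, and replace $\xi_i$ by zero when $|\xi_i|>i^{1/p+\varepsilon}$. By the Borel-Cantelli lemma, this changes finitely many terms. Conditional recentring changes $U_{k,l}$ by at most $Cn^{-\alpha+1/p}\le Cn^{-\alpha/2-b}$.

The resulting martingale has increments bounded by $Cn^{-\alpha/2-b+\varepsilon}$. When $u$ satisfies the stated condition, the predictable variance in direction $u$ is at most $Cn^{-\alpha-2b}(t_l-t_k)$.

For a martingale with increments bounded by $c$, the inequality of Freedman (1975) bounds the probability of a deviation $y$, together with predictable variance at most $w$, by $2\exp\{-y^2/(2w+2cy)\}$. For $y=n^{-\alpha/2-b+2\varepsilon}(1+t_l-t_k)^{1/2}$, this is at most $2\exp(-c'n^\varepsilon)$.

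Take a union bound over $k$, $l$ and an $n^{-3}$-net of the sphere, with $2C_0$ in place of $C_0$, and apply the Borel-Cantelli lemma. The error in passing from the net to the sphere is $O(n^{-1})$, which is negligible. ∎

For a matrix $G$ whose eigenvalues have negative real parts, define $e_0(G)=0$ and
$$e_{n+1}(G)=e_n(G)+\gamma_{n+1}\{Ge_n(G)+\xi_{n+1}\}.$$
Let $N_G$ be a continuous path with derivative $e_n(G)$ on $(t_n,t_{n+1})$.

**Lemma 12.** If $(\xi_i)$ has level $a$, then $|e_n(G)|\preceq n^{-a/2}$. On subintervals of $I_n$,
$$|\Delta N_G|\preceq n^{-a/2}\min(\tau,\sqrt\tau),\qquad[N_G]^2\preceq n^{-a}\tau.$$

*Proof.* Let $W_{j,n}=\prod_{i=j+1}^n(\mathrm{Id}+\gamma_iG)$. Summation by parts gives
$$e_n(G)=\sum_{i=1}^n\gamma_iW_{i,n}\xi_i=W_{0,n}U_{0,n}-\sum_{j=1}^n\gamma_jGW_{j,n}U_{j-1,n}.\tag{18}$$
Since $\|W_{j,n}\|\le Ce^{-c(t_n-t_j)}$, the terms with $j\le n/2+1$ are smaller than any power of $n$. The remaining terms give the first bound.

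This also bounds $\Delta N_G$ for $\tau\le1$. For $\tau>1$, use
$$G\{N_G(t_l)-N_G(t_k)\}=e_l(G)-e_k(G)-U_{k,l}.$$
The last bound follows from $\sum_k\min(1,2^{-k}\tau)=O(\log n)$. ∎

The next lemma is pathwise. This matters because we shall also apply it to a sequence that is not adapted.

**Lemma 13.** Let $1-\alpha<a\le3\alpha-1$. Suppose that $d(s_n,\mathcal Z)\to0$ and that $s_{n+1}=s_n+\gamma_{n+1}\{h(s_n)+\xi_{n+1}\}$ for large $n$, where $(\xi_i)$ is any sequence of level $a$. Put $r_n=n^{-a}+n^{-(1-\alpha)q/(q-2)}$.

Then $s_n$ converges to some $s_\infty$, and $V(s_n)-K^\star\preceq r_n$. Moreover, there is a Lipschitz path $x$ such that $|x(t_n)-s_n|\preceq n^{-a/2}$ and, on $I_n$ and its subintervals,
$$|x-s_\infty|^2+[x]^2\preceq T_nr_n.\tag{19}$$

*Proof. Step 1: smoothing.* Let $e_n=e_n(-\mathrm{Id})$, and let $x$ interpolate the values $x(t_n)=s_n-e_n$ linearly. On $(t_n,t_{n+1})$,
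$$\dot x=h(s_n)+e_n=h(x)+\{Dh(x)+\mathrm{Id}\}e_n+\varrho,\qquad|\varrho|\le C(|e_n|^2+\gamma_n).$$
By Proposition 4,
$$B(x)\dot x+\nabla V(x)=F(x)\dot M,\tag{20}$$
where $F=(B(Dh+\mathrm{Id}),\ \mathrm{Id})$ and $\dot M=(e_n,B(x)\varrho)$.

The conditions on $a$ give $(n^{-a}+n^{-\alpha})\sqrt{T_n}\le Cn^{-a/2}$. Together with Lemma 12, this yields
$$|\Delta M|\preceq n^{-a/2}\min(\tau,\sqrt\tau),\qquad[M]^2\preceq n^{-a}\tau.\tag{21}$$

*Step 2: near-monotonicity.* Choose $\mu$ so that $B$ and $F$ satisfy the bounds of Proposition 5 on $Q$. Let $w(t)=V(x(t))-K^\star$, which is eventually non-negative and tends to zero. We claim that
$$\Delta w+\frac{\mu|\Delta x|^2}{4\tau}\preceq n^{-a}\min(1,\tau).\tag{22}$$
For $\tau\le1$, integrate the inequality $\dot w\le-\frac\mu2|\dot x|^2+C|\dot M|^2$, which follows from (20).

For $\tau>1$, fix $\beta\in(0,1)$ with $2\beta<a+\alpha-1$, and set
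$$\kappa^2=n^{-a+\beta},\qquad\sigma=2\kappa^2T_n^\beta,\qquad\rho^2=4\sigma T_n/\mu.$$
Then $\rho$ decays like a power of $n$. Cut the interval each time $x$ reaches distance $\rho$ from its position at the previous cut.

On each piece, replace $V$ by its Taylor polynomial $P$ at the starting point. For a sufficiently large fixed degree, $|V-P|+|\nabla V-\nabla P|\le n^{-3}$ along the piece. The gradient error can be added to the second block of $\dot M$ without affecting (21). For large $n$, Proposition 5 applies and gives $\Delta w+\mu|\Delta x|^2/(2\tau)\le\sigma$ on the piece.

On every piece but the last, $|\Delta x|=\rho$, so $\sigma\le\mu|\Delta x|^2/(4\tau)$. Summing over the pieces and using the Cauchy-Schwarz inequality bounds the left-hand side of (22) by $\sigma\le2n^{-a+2\beta}$. Since $\beta$ is arbitrarily small, (22) follows.

Now fix $\varepsilon>0$ and put $\sigma=n^{-a+\varepsilon}$. By (21), (22) and summation over dyadic partitions, for large $n$,
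$$\Delta w\le\sigma,\qquad|\Delta x|^2+[x]^2+|\Delta M|^2+[M]^2\le C\tau(\sigma+|\Delta w|).\tag{23}$$

*Step 3: descent.* Let $0<\nu\le1/6$. Suppose that $[u,t]\subset I_n$, $w(u)\ge\sigma/\nu$ and $w(t)\ge(1-\nu)w(u)$. Put $\zeta=2w(u)/3$. By (23), $\zeta\le w\le2\zeta$ on $[u,t]$, and $\sigma+|\Delta w|\le3\nu\zeta$.

Test (20) against the field of Proposition 6. Using (8) and (23),
$$\tau\zeta\le C\zeta^{1/q}\sqrt{\nu\tau\zeta}+C\nu\tau\zeta,$$
with $C$ independent of $\nu$. Fix $\nu$ so that $C\nu\le1/2$. Then $\tau\le C_1w(u)^{2/q-1}$.

Let $R_n=n^\varepsilon r_n/\nu$. We have shown that, starting from any value above $R_n$, the function $w$ is multiplied by at most $1-\nu$ over a time $2C_1R_n^{2/q-1}$. After $O(\log n)$ such periods it has reached a value at most $R_n$, and their total duration is $o(T_n)$. By (23), $w\le R_n+2\sigma$ on $I_{2n}$. As $\varepsilon$ is arbitrary, $\sup_{I_n}w\preceq r_n$.

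It now follows from (23) that $|\Delta x|^2+[x]^2\preceq T_nr_n$. This bound decays like a power of $n$, so summing over $I_n,I_{2n},I_{4n},\dots$ proves convergence and (19). Finally, $|\nabla V|^2\le C(V-K^\star)$ near $\mathcal Z$, and hence
$$V(s_n)-K^\star\le C\{w(t_n)+|e_n|^2\}\preceq r_n.\qquad∎$$

### Proof of Theorem 7

By Lemma 11, Lemma 13 applies to $\hat s_n$ with $a=\alpha$. The result follows because $K\circ\bar\theta\le V$. ∎

### Proof of Theorem 8

As in the regular theory (Pelletier, 1998), we subtract a linear process from the iterates. The remainder need not be small here. We show instead that it follows the original recursion with weaker noise.

*Step 1: the noise vanishes in the flat directions.* Work on $\Omega'$, and evaluate $E=D\bar\theta$, $Dm$ and $A=Dh$ at the limit point. By (9) and Assumption 2(b),
$$A+\mathrm{Id}=Dm\,E,\qquad H+\mathrm{Id}=E\,Dm,\qquad EA=HE,\qquad\Gamma=E\,\Xi(\theta_\infty)E^T.$$
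Thus every eigenvalue of $A$ is $-1$ or an eigenvalue of $H$.

Choose a polynomial $\chi$ such that $\Pi_0=\chi(A)$ and $\chi(H)$ are the spectral projections at zero. Since $H$ is diagonalisable,
$$\Pi_0A(A+\mathrm{Id})=Dm\,\chi(H)HE=0.$$
As $A+\mathrm{Id}$ is invertible on the range of $\Pi_0$, this gives $\Pi_0A=0$, and therefore $\Pi_0=Dm\,\chi(H)E$.

Condition (7) gives $\chi(H)\Gamma=0$. Hence $\Pi_0\Xi(\theta_\infty)\Pi_0^T=0$, that is,
$$\Pi_0\,\Xi(\theta_\infty)=0.\tag{24}$$

*Step 2: the remainder has weaker noise.* The matrix $G=A-\Pi_0$ has negative eigenvalues. Set
$$\eta_n=(\mathrm{Id}-\Pi_0)e_n(G),\qquad y_n=\hat s_n-\eta_n.$$
Then $|\eta_n|\preceq n^{-\alpha/2}$. For large $n$, we have $y_{n+1}=y_n+\gamma_{n+1}\{h(y_n)+\xi'_{n+1}\}$, where
$$\xi'_{n+1}=\Pi_0\xi_{n+1}+h(\hat s_n)-h(y_n)-A\eta_n.$$
Let $x$ be the path that Lemma 13 associates with $\hat s_n$, for $a=\alpha$. A Taylor expansion gives, with $\tau=t_l-t_k$,
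$$\Big|\sum_{i=k+1}^l\gamma_i\xi'_i-\Pi_0U_{k,l}-\int_{t_k}^{t_l}\{Dh(x)-A\}(\mathrm{Id}-\Pi_0)\dot N_G\Big|\preceq n^{-\alpha}\tau.\tag{25}$$

Choose a deterministic $b>0$ so small that
$$b\le\alpha/2-1/p,\qquad\alpha+2b\le3\alpha-1,\qquad T_nr_n=O(n^{-5b}).$$
By (19), the quantities $|x-s_\infty|$, $[x]$ and $|\hat\theta_n-\theta_\infty|$ are $O(n^{-2b})$. Each of the three contributions in (25) is then $\preceq n^{-\alpha/2-b}(1+\tau)^{1/2}$.

- By (24) and the Lipschitz property of $\Xi$, each normalised non-zero row $u$ of $\Pi_0$ satisfies $u^T\Xi_iu=O(n^{-2b})$ for $n<i\le2n$. Lemma 11, applied for every integer $C_0$, bounds $\Pi_0U_{k,l}$. Its uniformity in $u$ allows $\Pi_0$ to be random.
- By (8) and Lemma 12, the integral is at most $Cn^{-2b}(|\Delta N_G|+[N_G])\preceq n^{-\alpha/2-2b}\sqrt\tau$.
- The error term satisfies $n^{-\alpha}\tau\le Cn^{-(3\alpha-1)/2}\sqrt\tau$.

So $(\xi'_i)$ has level $\alpha+2b$. Put $\vartheta_n=\bar\theta(y_n)$ when $y_n\in\mathcal S$, and $\vartheta_n=\hat\theta_n$ otherwise. Lemma 13 gives
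$$K(\vartheta_n)-K^\star\preceq n^{-\alpha-2b}+n^{-(1-\alpha)q/(q-2)}.$$
Both exponents exceed $\alpha$, because $\alpha<\alpha_q$. This proves item 1. Since $y_n\to s_\infty$ at a polynomial rate, we also have, almost surely,
$$Z_n=\gamma_n^{-1/2}E\eta_n+o(1).\tag{26}$$

*Step 3: the linear process.* By Egorov's theorem, there are deterministic $\delta_n\to0$ such that the event $\{d(\hat s_n,\mathcal Z)\le\delta_n\text{ for all }n\}$ fills $\Omega(\mathcal Z)$ up to an arbitrarily small probability. In the definition of $e_n$, set the noise to zero after the first violation of this condition. By Theorem 7, $\Xi_i$ then converges almost surely on the whole space. Its limit $\Xi_\infty$ equals $\Xi(\theta_\infty)$ when no violation occurs.

First let $G$ be deterministic. By (18), $\gamma_n^{-1/2}e_n(G)$ is the sum of a martingale array with nested $\sigma$-fields. Its conditional covariance satisfies
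$$\gamma_n^{-1}\sum_i\gamma_i^2W_{i,n}\Xi_iW_{i,n}^T\to\int_0^\infty e^{tG}\Xi_\infty e^{tG^T}dt.$$
Indeed, $\gamma_i/\gamma_n\to1$ and $W_{i,n}-e^{(t_n-t_i)G}\to0$ while $t_n-t_i$ stays bounded, and the remaining terms are controlled by the exponential bound on $W_{i,n}$.

The sum of the conditional $p$-th moments is $O(\gamma_n^{p/2-1})$, so the conditional Lindeberg condition holds. These two conditions imply stable convergence to the centred Gaussian law with the displayed covariance (Hall and Heyde, 1980, Corollary 3.1).

To pass to random $G$, restrict it to a compact set of matrices whose eigenvalues have negative real parts, again at an arbitrarily small cost in probability. Telescoping the products gives
$$\|W_{j,n}(G)-W_{j,n}(G')\|\le C\|G-G'\|e^{-c(t_n-t_j)}$$
on this set. Also, $\mathbb E|U_{j-1,n}|\le C(\sum_{i=j}^n\gamma_i^2)^{1/2}$. By (18), the Lipschitz constant of $G\mapsto\gamma_n^{-1/2}e_n(G)$ is therefore bounded in probability. Stable convergence holds for finitely-valued random $G$ by definition, and hence for our $G$ by approximation.

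Finally, (24) and $EA=HE$ give
$$E(\mathrm{Id}-\Pi_0)e^{tG}\Xi(\theta_\infty)^{1/2}=e^{tH}E\,\Xi(\theta_\infty)^{1/2}.$$
With (26), this identifies the limiting covariance as $\Sigma(\theta_\infty)$ and proves item 2.

Item 3 follows by Taylor expansion at $\vartheta_n$, since $|\nabla K(\vartheta_n)|^2\le C\{K(\vartheta_n)-K^\star\}=o(\gamma_n)$. ∎

### Proof of Corollary 9

Here $\pi=g(\cdot;\theta_\infty)$. The exponential moments of $S(X)$ justify the usual identities
$$I_\pi=I,\qquad\nabla^2K=\mathbb E_\pi[\nabla\log g\,(\nabla\log g)^T]=I_{\rm obs}.$$
So (7) holds. Let $\Pi$ be the orthogonal projection onto the range of $I^{-1/2}I_{\rm obs}I^{-1/2}$. Diagonalising the latter matrix gives $\Sigma=\frac12I^{-1/2}\Pi I^{-1/2}$, and the first claim follows from item 3 of Theorem 8.

By Pinsker's inequality and item 1, $\Psi(\vartheta_n)-\mathbb E_\pi u(Y)=o(\sqrt{\gamma_n})$. Since $\Psi$ is $C^1$, the second limit is that of $\nabla\Psi(\theta_\infty)^TZ_n$. The vector $\nabla\Psi(\theta_\infty)=\mathbb E_\pi[u(Y)\nabla\log g]$ lies in the range of $I_{\rm obs}$. Therefore $\nabla\Psi^T\Sigma\nabla\Psi=\frac12\nabla\Psi^TI^{-1}\nabla\Psi$. ∎
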